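# Convergent Regularization of Proximal Split Problems without Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex penalty $f$ over the solutions of $Ax=b$, assuming neither uniqueness nor a source condition. For coercive penalties of $\ell^1$ type and every bounded $A$, a regularized split proximal algorithm converges strongly, also for noisy data if it is suitably stopped. Its parameters depend on $f$ and $A$ but not on $b$. For the $\ell^1$ norm, this dependence on $A$ is unavoidable: no method that knows $A$ only through exact products with $A$ and $A^*$, even a randomized one, converges almost surely on all solvable problems. For total variation, no convergent regularization exists, even with $A$ known, for the inpainting of a square or when $\ker A$ is a finite-dimensional subspace of $W^{1,1}$ containing a nonconstant function. For the nuclear norm and compact operators whose kernel avoids infinitely many rows and columns, one exists exactly when minimizers are always unique.

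## 1. Introduction

In what follows, $\mathcal H_1$ and $\mathcal H_2$ are separable real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $f:\mathcal H_1\to[0,+\infty]$ is proper, convex and lower semicontinuous. Our starting point is the proximal split minimization problem
$$\min_x\{f(x)+g_\lambda(Ax)\},\qquad g_\lambda(y)=\min_v\Big\{g(v)+\frac1{2\lambda}\|y-v\|^2\Big\}.\tag{1}$$
When $g$ is the indicator function of a point $b$, this is the Tikhonov problem
$$\min_x\Big\{f(x)+\frac1{2\lambda}\|Ax-b\|^2\Big\},\tag{2}$$
which serves, for small $\lambda$, as a substitute for
$$\min\{f(x):Ax=b\}.\tag{3}$$
Let $\Gamma(b)$ be the set of solutions of (3) at which $f$ is finite. We call $b$ *admissible* if $\Gamma(b)\ne\emptyset$.

For any $\mu>0$, the solutions of (1) are the fixed points of $\operatorname{prox}_{\mu\lambda f}(I-\mu A^*(I-\operatorname{prox}_{\lambda g})A)$. Moudafi and Thakur [1] iterated this mapping with stepsizes that require no knowledge of $\|A\|$. To pass from weak to strong convergence, Yao, Cho, Kang and Zhu [2] added an anchor $u$:
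$$x_{n+1}=\operatorname{prox}_{\mu_n\lambda f}\big(\alpha_nu+(1-\alpha_n)x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big).\tag{4}$$
Both results assume that $\arg\min f$ meets $A^{-1}(\arg\min g)$. If $f$ in (3) is a norm, this forces $b=0$. For general data, the standard result is the following.

**Theorem 1** (see [3]). *Suppose that, for some constant $c$,*
$$\|x\|\le c\,(f(x)+\|Ax\|)\qquad(x\in\mathcal H_1).\tag{5}$$
*Let $b$ be admissible, $\lambda_j\to0$ and $\|b_j-b\|^2/\lambda_j\to0$. Then (2) with data $b_j$ and parameter $\lambda_j$ has a solution. Any sequence of such solutions is bounded, and its weak cluster points lie in $\Gamma(b)$.*

This gives convergence of the whole sequence when $\Gamma(b)$ is a singleton. Uniqueness can fail, however, for the $\ell^1$ norm, total variation and the nuclear norm.

Later work uses further hypotheses or weaker conclusions. The $\ell^1$ regularization theorem of Daubechies, Defrise and De Mol [4] assumes injectivity, while Flemming [5] estimates the distance to the solution set. The elastic net with a positive finite limiting ratio of its parameters converges to the minimizer of a different penalty [6]. Molinari, Massias, Rosasco and Villa [7] treat general convex penalties, proving weak convergence for exact data and stability bounds for noisy data. They assume a Lagrange multiplier, that is, the source condition $\operatorname{ran}A^*\cap\partial f(x)\neq\emptyset$ at a solution.

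We ask whether the reconstructions can be made to converge without such hypotheses.

**Definition 2.** The pair $(f,A)$ is *regularizable* if there are mappings $R_\delta:\mathcal H_2\to\mathcal H_1$, $\delta>0$, with the following property: whenever $b$ is admissible, $\delta_j\to0$ and $\|b_j-b\|\le\delta_j$, the sequence $R_{\delta_j}(b_j)$ converges weakly to a point of $\Gamma(b)$.

The mappings $R_\delta$ need not be continuous or computable. We say that $f$ is *of $\ell^1$ type* if
$$f(x)=\int_Sp_s(x)\,d\nu(s),\qquad p_s(x)=\|W_sx\|,\tag{6}$$
where $(S,\nu)$ is a measure space, each $W_s$ is a compact linear operator, and $s\mapsto p_s(x)$ is measurable for every $x$. Examples are weighted $\ell^1$ norms, group sparsity norms with finite groups, and $\ell^1$ norms of wavelet or frame coefficients. If the weights are bounded away from zero, these examples satisfy (5) for every $A$.

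The answer depends on the penalty.

- Under (5) and (6), the pair is regularizable. Iteration (4), with a vanishing $\lambda$ and an anchor weight chosen from $f$ and $A$, converges strongly to the solution nearest to $u$ (Theorem 10).
- For the $\ell^1$ norm, no method that learns about $A$ only through products with $A$ and $A^*$ converges almost surely on all solvable problems (Theorem 11).
- Total variation is not regularizable for the inpainting of a square. If $\ker A$ is a finite-dimensional subspace of $W^{1,1}$, it is regularizable exactly when $\ker A$ consists of constants (Theorem 12).
- For the nuclear norm and compact $A$ whose kernel avoids infinitely many rows and columns, regularizability is equivalent to uniqueness for all admissible data (Theorem 13).

To our knowledge these results are new. The connection between regularizability and the first Baire class, which underlies the last two, is due to Vinokurov [8]. Section 2 contains the lemmas, and Section 3 contains the algorithm and the four theorems.

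## 2. Lemmas

**Lemma 3** (see [9]). *If $a_n\ge0$, $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$, then $a_n\to0$.*

In the next two lemmas, assume (5) and (6). The function (6) is weakly sequentially lower semicontinuous by Fatou's lemma. Fix a compact injective operator $K$ on $\mathcal H_1$, and put
$$J(v,w)=\int_S\min\{p_s(v),p_s(w)\}\,d\nu(s),$$
$$\omega(t)=\sup_{f(h)\le1,\ \|Ah\|\le t}\ \ \inf_{v\in\ker A,\ f(v)\le1}\big\{J(v,h-v)+\|K(h-v)\|\big\}.\tag{7}$$
Thus $\omega$ measures how well an approximate null vector splits into an exact null vector and an almost disjoint, weakly small remainder. This splitting is in the spirit of Brezis and Lieb [10]. The essential point is that $\omega$ does not involve $b$.

**Lemma 4.** *(i) $\omega(t)\to0$ as $t\to0$.*

*(ii) If $z\in\Gamma(b)$, $x\in\operatorname{dom}f$ and $v\in\ker A$, then*
$$f(x+v)\le f(x)+2J(v,z-x-v).\tag{8}$$

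*Proof.* (i) Let $f(h_j)\le1$ and $Ah_j\to0$. By (5), a subsequence converges weakly to some $v\in\ker A$ with $f(v)\le1$. Along it, $K(h_j-v)\to0$ and $p_s(h_j-v)\to0$ for every $s$. Dominated convergence, with majorant $p_s(v)$, gives $J(v,h_j-v)\to0$. Hence the infimum in (7) cannot stay bounded away from zero along any such sequence.

(ii) Put $w=z-x-v$, so that $x+v=z-w$ and $z-v=x+w$. Using the triangle inequality once with $v$ and once with $w$, we get
$$p_s(x+v)+p_s(z-v)\le p_s(x)+p_s(z)+2\min\{p_s(v),p_s(w)\}.$$
Integrate, and use $f(z-v)\ge f(z)$. ∎

**Lemma 5.** *Let $b$ be admissible, $u\in\mathcal H_1$ and $z=\operatorname{proj}_{\Gamma(b)}u$. Suppose that positive numbers $\lambda_j,\varepsilon_j$ tend to zero and that*
$$\|b_j-b\|^2/\lambda_j\to0,\qquad\omega(\sqrt{\lambda_j})/\varepsilon_j\to0.$$
*Then the minimizer $y_j$ of*
$$\Phi_j(x)=f(x)+\frac1{2\lambda_j}\|Ax-b_j\|^2+\frac{\varepsilon_j}2\|x-u\|^2\tag{9}$$
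*converges strongly to $z$.*

*Proof.* From $\Phi_j(y_j)\le\Phi_j(z)=f(z)+o(1)$ we obtain
$$\limsup f(y_j)\le f(z),\qquad\|Ay_j-b\|=O(\sqrt{\lambda_j}).$$
By (5), $\{y_j\}$ is bounded. It suffices to show that every weakly convergent subsequence converges strongly to $z$, so assume $y_j\rightharpoonup\bar y$. Then $\bar y\in\Gamma(b)$ and $f(y_j)\to f(\bar y)$.

The nonnegative functions $p_s(y_j)+p_s(\bar y)-p_s(y_j-\bar y)$ converge pointwise to $2p_s(\bar y)$. Fatou's lemma therefore gives $f(y_j-\bar y)\to0$, and (5) gives $y_j\to\bar y$.

Put $h_j=z-y_j$, and choose $L>0$ with $f(h_j)\le L$ and $\|Ah_j\|\le L\sqrt{\lambda_j}$. Applying (7) to $h_j/L$, we find $v_j\in\ker A$ with $f(v_j)\le L$ and
$$J(v_j,h_j-v_j)+\|K(h_j-v_j)\|\le L\,\omega(\sqrt{\lambda_j})+\varepsilon_j^2=o(\varepsilon_j).$$
The sequence $\{v_j\}$ is bounded by (5), and $K$ is injective. Hence $v_j\rightharpoonup z-\bar y$.

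The optimality condition for (9) is
$$\varepsilon_j(u-y_j)-\lambda_j^{-1}A^*(Ay_j-b_j)\in\partial f(y_j).\tag{10}$$
Since $Av_j=0$, this and (8) yield
$$\varepsilon_j\langle u-y_j,v_j\rangle\le f(y_j+v_j)-f(y_j)\le2J(v_j,h_j-v_j)=o(\varepsilon_j).$$
Thus $\langle u-\bar y,z-\bar y\rangle\le0$. Adding the projection inequality $\langle u-z,\bar y-z\rangle\le0$ gives $\|z-\bar y\|^2\le0$. ∎

Let $\mathcal W(N,m)$ be the law of $GG^T$, where $G$ is an $N\times m$ standard Gaussian matrix. For $N\ge q+2$, put
$$\tau(N,q)=\sum_{i=0}^{q-1}d_{TV}(\chi^2_{N-i},\chi^2_{N-1-i}),$$
where $d_{TV}$ is the total variation distance between probability laws. For fixed $q$, the local central limit theorem gives $\tau(N,q)\to0$ as $N\to\infty$. The use of Wishart matrices against adaptive queries comes from Braverman, Hazan, Simchowitz and Woodworth [11].

**Lemma 6.** *Let $B_j\sim\mathcal W(N_j,m_j)$ be countably many independent matrices, with $N_j\ge q+2$. In each of $q$ rounds, let a procedure multiply every $B_j$ by one vector, chosen measurably from an independent random seed and all earlier answers. Consider the joint law of the seed and the answers in two cases: $m_j=N_j$ for all $j$, and $m_j=N_j-1$ for all $j$. The distance between these laws is at most $\sum_j\tau(N_j,q)$.*

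*Proof.* We may assume that the queries to each matrix are orthonormal. Indeed, a query can be replaced by its normalized component orthogonal to the earlier ones, or by any new direction if that component vanishes.

In an orthonormal basis beginning with the first query, a matrix with law $\mathcal W(N,m)$ has the form
$$\begin{pmatrix}s&\sqrt s\,\gamma^T\\ \sqrt s\,\gamma&\gamma\gamma^T+B'\end{pmatrix},$$
where $s\sim\chi_m^2$, the standard Gaussian vector $\gamma\in\mathbb R^{N-1}$, and $B'\sim\mathcal W(N-1,m-1)$ are independent. To see this, split the other rows of $G$ into components parallel and orthogonal to its first row.

The first answer is equivalent to $(s,\gamma)$, and every later query amounts to a query to $B'$. By induction, all answers are generated by one measurable function, the same in both cases, of the seed and independent variables $(s_{j,i},\gamma_{j,i})$, $0\le i<q$. Here $s_{j,i}\sim\chi^2_{m_j-i}$, and the law of $\gamma_{j,i}$ does not depend on $m_j$. The distance between product laws is at most the sum of the distances between their factors. ∎

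**Lemma 7.** *Suppose that every $b\in A(\operatorname{dom}f)$ is admissible. Let $\ell$ be a continuous affine functional on $\mathcal H_1$, and let $X_1,X_2,\dots\subset\mathcal H_1$ be nonempty sets such that*

*(i) $f(x)+\|x\|$ is bounded on $\bigcup_kX_k$;*

*(ii) $A(X_k)\subset\overline{A(X_{k+1})}$ for every $k$;*

*(iii) for $x\in X_k$, we have $\ell\le1/3$ on $\Gamma(Ax)$ if $k$ is odd, and $\ell\ge2/3$ on $\Gamma(Ax)$ if $k$ is even.*

*Then $(f,A)$ is not regularizable. Moreover, there are no continuous mappings $T_n:\mathcal H_2\to\mathcal H_1$ such that $T_n(b)$ converges weakly to a point of $\Gamma(b)$ for every admissible $b$.*

*Proof.* Put $U_k=\{\ell<2/5\}$ for odd $k$ and $U_k=\{\ell>3/5\}$ for even $k$. Suppose that mappings $R_\delta$ as in Definition 2 exist.

Start with $b_1\in A(X_1)$ and $\delta_0=1$. Given $b_k\in A(X_k)$, use (iii) to choose $0<\delta_k\le\delta_{k-1}/2$ with $R_{\delta_k}(b_k)\in U_k$. Then use (ii) to choose $b_{k+1}\in A(X_{k+1})$ with $\|b_{k+1}-b_k\|\le\delta_k/2$.

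The limit $b$ of $\{b_k\}$ satisfies $\|b-b_k\|\le\delta_k$. By (i) and weak compactness, $b\in A(\operatorname{dom}f)$. So $R_{\delta_k}(b_k)$ must converge weakly, which is incompatible with $R_{\delta_k}(b_k)\in U_k$.

For the second assertion, choose instead $n_k>n_{k-1}$ and $0<\delta_k\le\delta_{k-1}/2$ such that $T_{n_k}$ maps the closed ball of radius $\delta_k$ about $b_k$ into $U_k$. Then $T_{n_k}(b)\in U_k$ for all $k$. ∎

The last lemma is Alberti's theorem on prescribed gradients [12], with control of the uniform norm. For $x\in BV(\Omega)$, we write $\nabla x$ for the density of the absolutely continuous part of $Dx$. Standard facts about $BV$ functions and their traces can be found in [13].

**Lemma 8.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, $h\in L^1(\Omega;\mathbb R^d)$ and $\eta>0$. There is $w\in BV(\Omega)$ with*
$$\nabla w=h,\qquad\|w\|_\infty\le\eta,\qquad|Dw|(\Omega)\le C_d\|h\|_1,$$
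*where $C_d=2(1+d^{3/2})$.*

*Proof.* Extend $h$ by zero. Successive approximation by step functions gives $h=\sum_{j\ge1}c_j\mathbf 1_{Q_j}$, with cubes $Q_j$ and $\sum|c_j||Q_j|\le2\|h\|_1$.

Divide $Q_j$ into cubes of side $r_j$. On each of them put $w_j(s)=c_j\cdot(s-s_0)$, where $s_0$ is its center, and put $w_j=0$ outside $Q_j$. Then
$$\nabla w_j=c_j\mathbf 1_{Q_j},\qquad\|w_j\|_\infty\le\tfrac12\sqrt d\,r_j|c_j|,\qquad|Dw_j|(\mathbb R^d)\le(1+d^{3/2})|c_j||Q_j|.$$
Choose $r_j$ so that $\|w_j\|_\infty\le2^{-j}\eta$, and take $w=\sum w_j$. The series converges uniformly, and the series of derivatives converges in the norm of measures. ∎

## 3. Main results

We begin with penalties of $\ell^1$ type. Let $\{\varepsilon_n\}_{n\ge1}$ satisfy

(C1) $\varepsilon_1=1$, and $\varepsilon_n$ is nonincreasing and tends to zero;

(C2) $n^{1/4}\varepsilon_n$ is nondecreasing;

(C3) $\omega(n^{-1/4})/\varepsilon_n\to0$.

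Such a sequence exists by Lemma 4(i). For example, put $r_1=1$ and $r_k=\min\{1,\omega(k^{-1/4})^{1/2}\}$ for $k\ge2$, and take
$$\varepsilon_n=\sup_{k\ge1}\ r_k\min\{1,(k/n)^{1/4}\}.$$

**Algorithm 9.** The input is a noise level $\delta\ge0$ and data $b^\delta$ with $\|b^\delta-b\|\le\delta$.

*Step 1* (initialization). Fix $x_1,u\in\mathcal H_1$ and $\mu\in(0,1/2]$ with $\mu\|A\|^2\le1$.

*Step 2.* Given $x_n$, set $\lambda_n=n^{-1/2}$ and $\alpha_n=\mu\lambda_n\varepsilon_n$, and compute
$$x_{n+1}=\operatorname{prox}_{\mu\lambda_nf}\big(\alpha_nu+(1-\alpha_n)x_n-\mu A^*(Ax_n-b^\delta)\big).\tag{11}$$
If $\delta>0$, stop at $n(\delta)=\lceil1/\delta\rceil$ and return $R_\delta(b^\delta)=x_{n(\delta)}$.

**Theorem 10.** *Assume (5), (6) and (C1)–(C3). Let $b$ be any admissible vector and $z=\operatorname{proj}_{\Gamma(b)}u$. For exact data, $x_n$ converges strongly to $z$. For noisy data,*
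$$\lim_{\delta\to0}\ \sup_{\|b^\delta-b\|\le\delta}\|R_\delta(b^\delta)-z\|=0.$$

*Proof.* Following the principle of iterative regularization [14], we compare $x_n$ with the minimizer $y_n$ of (9) for the parameters $\lambda_n,\varepsilon_n$ and the data $b^\delta$.

By (10), $y_n$ is a fixed point of the mapping in (11). Since $\alpha_n\le1/2$, the operator $(1-\alpha_n)I-\mu A^*A$ has norm at most $1-\alpha_n$. Proximal mappings are nonexpansive, so
$$\|x_{n+1}-y_n\|\le(1-\alpha_n)\|x_n-y_n\|.\tag{12}$$

Consider indices with $\delta^2\le\lambda_n$. Put $\beta_n=1/\lambda_n$ and $M=f(z)+(1+\|z-u\|^2)/2$. Comparison with $z$ gives
$$\varepsilon_n\|y_n-u\|^2+\beta_n\|Ay_n-b^\delta\|^2\le2M.\tag{13}$$
Let $\Delta=y_{n+1}-y_n$ and $E=\varepsilon_{n+1}\|\Delta\|^2+\beta_{n+1}\|A\Delta\|^2$. Monotonicity of $\partial f$, applied to (10), yields
$$E\le(\varepsilon_n-\varepsilon_{n+1})\langle y_n-u,\Delta\rangle+(\beta_n-\beta_{n+1})\langle Ay_n-b^\delta,A\Delta\rangle.$$
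By (C1), (C2) and $\beta_n=\sqrt n$,
$$|\varepsilon_n-\varepsilon_{n+1}|\le\frac{\sqrt{\varepsilon_n\varepsilon_{n+1}}}n,\qquad|\beta_n-\beta_{n+1}|\le\frac{\sqrt{\beta_n\beta_{n+1}}}n.$$
The Cauchy–Schwarz inequality and (13) give $E\le\sqrt{2ME}/n$. As $\varepsilon_{n+1}\ge(n+1)^{-1/4}$, it follows that
$$\|y_{n+1}-y_n\|\le2\sqrt M\,n^{-7/8}.\tag{14}$$

Define $a_1=\|x_1-u\|+\sqrt{2M}$ and $a_{n+1}=(1-\alpha_n)a_n+2\sqrt M\,n^{-7/8}$. This sequence depends on neither $\delta$ nor $b^\delta$. Since $\alpha_n\ge\mu n^{-3/4}$, Lemma 3 gives $a_n\to0$. By (12)–(14), $\|x_n-y_n\|\le a_n$ whenever $\delta^2\le\lambda_n$.

For exact data, Lemma 5 gives $y_n\to z$. For noisy data, $n(\delta)\to\infty$ and $\delta^2/\lambda_{n(\delta)}\to0$. Lemma 5 then gives $y_{n(\delta)}\to z$ along every sequence of noise levels tending to zero and every choice of data. ∎

The stepsizes in [1, 2] need no prior information about the operator, so one may hope for a self-adaptive replacement of (C3). The next theorem excludes this, even if the whole algorithm is changed.

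A *black-box method* receives $b$ and a random seed. At step $n$ it chooses a vector, receives its exact image under $A$ or $A^*$, and outputs a point $x_n$. Its choices and outputs are arbitrary measurable functions of the seed and the answers received so far. Methods that use finitely many products per iteration are included, by repeating outputs.

**Theorem 11.** *Let $\mathcal H_1=\mathcal H_2=\ell^2$, $f=\|\cdot\|_1$ and $b=(1,0,0,\dots)$. For every black-box method there is a Hilbert–Schmidt operator $A$, for which $b$ is admissible, such that with positive probability $x_n$ does not converge weakly to a point of $\Gamma(b)$.*

*Proof.* Suppose that some method converges almost surely for every such $A$.

Label the coordinates of $x$ as $t_0,t_1$, scalars $a_k,c_k,y_k$, and blocks $w_{k,N}\in\mathbb R^N$, where $k\ge1$ and $N\ge2$. Indices of $t$ are read modulo $2$. Consider the system
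$$\begin{gathered}t_0+t_1=1,\qquad a_k+2y_k=4^{-k}t_k,\qquad c_k=4^{-k}t_{k+1},\\ B_{k,N}w_{k,N}=s_{k,N}\,y_ke_1.\end{gathered}\tag{15}$$
The matrices $B_{k,N}$ are independent. Each is either *regular*, with law $\mathcal W(N,N)$, or *singular*, with law $\mathcal W(N,N-1)$. Fix $s_{k,N}>0$ so small that, in the regular case,
$$\mathbb P\big(s_{k,N}\|B_{k,N}^{-1}e_1\|_1>2^{-N}\big)\le2^{-k-N}.\tag{16}$$
Multiply the homogeneous equations by fixed positive weights. Choose these so small that (15) becomes $Ax=b$ with $\mathbb E\|A\|_{HS}^2<\infty$ for every assignment of the two laws.

We first solve (3) for this operator. Put
$$\rho_k=\sum_{N\ge2}s_{k,N}\min\{\|w\|_1:B_{k,N}w=e_1\},\qquad\theta_k=\min\{1,(1+\rho_k)/2\},$$
where $\min\emptyset=+\infty$. For given $t_0,t_1$, the least total $\ell^1$ norm of $a_k$, $y_k$ and the blocks $w_{k,N}$ is $4^{-k}\theta_k|t_k|$, and it is attained. Hence the least value of $\|x\|_1$ is
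$$\kappa_0|t_0|+\kappa_1|t_1|,\qquad\kappa_i=\frac43-\sum_{k\equiv i\ (\mathrm{mod}\ 2)}4^{-k}(1-\theta_k)\ge1.\tag{17}$$
In particular, $b$ is admissible.

If some $B_{k,N}$ is singular, then almost surely $e_1$ is outside its range, so $\theta_k=1$. If $B_{k,N}$ is regular for every $N$, then (16) gives $\theta_k\le3/4$ with probability at least $1-2^{-k-1}$. In all cases $\theta_k\ge1/2$.

Suppose that $\theta_j=1$ for $j<k$ and that $\theta_k\le3/4$. The sum in (17) is then at least $4^{-k-1}$ for the parity of $k$, and at most $\frac8{15}4^{-k-1}$ for the other parity. Therefore
$$t_k=1,\qquad t_{k+1}=0\qquad\text{at every point of }\Gamma(b).\tag{18}$$

We now choose integers $n_k$ and $N_k$ inductively. Let $\mathbb P_k$ be the joint law of the seed and the operator when exactly the matrices $B_{j,N_j}$, $j<k$, are singular. By our assumption, (18) and Fubini's theorem, there is $n_k>n_{k-1}$ (with $n_0=0$) such that the event
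$$E_k=\{t_k(x_{n_k})>2/3,\ \ t_{k+1}(x_{n_k})<1/3\}$$
has $\mathbb P_k(E_k)\ge1-2^{-k}$. Then choose $N_k\ge n_k+2$ with $\tau(N_k,n_k)\le2^{-k}$.

Let $\mathbb P_\infty$ be the law when exactly the matrices $B_{j,N_j}$, $j\ge1$, are singular. A product with $A$ or $A^*$ requires one product with each of the symmetric matrices $B_{j,N}$. Apply Lemma 6 with $q=n_k$ to the matrices $B_{j,N_j}$, $j\ge k$, treating all other matrices as part of the seed. We obtain
$$\mathbb P_\infty(E_k)\ge\mathbb P_k(E_k)-\sum_{j\ge k}\tau(N_j,n_k)\ge1-3\cdot2^{-k}.$$
By the Borel–Cantelli lemma, $\mathbb P_\infty$-almost surely all but finitely many $E_k$ occur. Then $t_0(x_n)$ diverges. By Fubini's theorem, this contradicts our assumption. ∎

For total variation, even complete knowledge of $A$ does not suffice.

**Theorem 12.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, $\mathcal H_1=L^2(\Omega)$ and $f(x)=|Dx|(\Omega)$.*

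*(i) Suppose that $\ker A$ is a finite-dimensional subspace of $W^{1,1}(\Omega)$. Then $(f,A)$ is regularizable if and only if $\ker A$ consists of constants.*

*(ii) Suppose that $d=2$, that $\Omega$ contains the closure of $Q=(-1,1)^2$, and that $A:L^2(\Omega)\to L^2(\Omega\setminus Q)$ is the restriction. Then $(f,A)$ is not regularizable.*

*Proof.* (i) If $\ker A$ consists of constants, then $\Gamma(b)=A^{-1}(b)$ for admissible $b$, and the linear Tikhonov method $R_\delta=(A^*A+\delta I)^{-1}A^*$ converges.

Suppose instead that $v_0\in\ker A$ is nonconstant. The function $f$ is a norm on the finite-dimensional space $\ker A$ modulo its constants, so every $b\in A(\operatorname{dom}f)$ is admissible.

We adapt the argument that excludes continuous selections of best approximations in nonatomic $L^1$ spaces [15]. It uses Lyapunov's convexity theorem: for finitely many integrable functions and $\theta\in[0,1]$, some measurable set carries the fraction $\theta$ of each integral.

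Let $v_1,\dots,v_m$ be a basis of $\ker A$. Lyapunov's theorem with $\theta=1/2$ gives $\sigma:\Omega\to\{-1,1\}$ such that the field $\zeta=\sigma\nabla v_0/|\nabla v_0|$, taken to be zero where $\nabla v_0=0$, satisfies
$$\int_\Omega\zeta\cdot\nabla v=0\qquad(v\in\ker A).$$
Next choose $E_k\subset\Omega$ carrying the fraction $2^{-k}$ of the integrals of
$$\zeta\cdot\nabla v_i,\qquad|\nabla v_0|,\qquad\frac{\nabla v_i\cdot\nabla v_j}{1+\sum_l|\nabla v_l|}\qquad(1\le i,j\le m).$$
The last group ensures that any $v\in\ker A$ with $\nabla v=0$ almost everywhere on $E_k$ is constant.

Put $h_k=\sigma\nabla v_0$ outside $E_k$ and $h_k=-(-1)^k\nabla v_0$ on $E_k$. For $v\in\ker A$, we have $\int_{\Omega\setminus E_k}\zeta\cdot\nabla v=0$, and hence
$$\int_\Omega|h_k+\nabla v|\ge\int_{\Omega\setminus E_k}|\nabla v_0|+\int_{E_k}|\nabla v-(-1)^k\nabla v_0|.\tag{19}$$
Equality holds for $v=(-1)^kv_0$, because $|(\sigma\pm1)\nabla v_0|=\zeta\cdot(\sigma\pm1)\nabla v_0$. Adding $v\in W^{1,1}$ does not change the singular part of a derivative. Thus, for every $x\in BV\cap L^2$ with $\nabla x=h_k$,
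$$\Gamma(Ax)\subset x+(-1)^kv_0+\mathbb R.\tag{20}$$

Choose a continuous linear functional $\ell_0$ that vanishes on constants and has $\ell_0(v_0)=1/2$. Put $\ell=1/2+\ell_0$, and take $r>0$ with $r\|\ell_0\|\le1/3$. Define
$$M_1=C_d\|h_1\|_1,\qquad M_{k+1}=M_k+C_d\|h_{k+1}-h_k\|_1,$$
$$X_k=\{x\in BV\cap L^2:\nabla x=h_k,\ \|x\|<r,\ f(x)\le M_k\}.$$
The sequence $\{M_k\}$ is bounded, since $\|h_k-\sigma\nabla v_0\|_1\le2^{1-k}\|\nabla v_0\|_1$. Lemma 8 gives $X_1\ne\emptyset$ and $X_k\subset\overline{X_{k+1}}$. In view of (20), Lemma 7 applies.

(ii) The planar Sobolev inequality gives $\|v\|\le Cf(v)$ on $\ker A$, so every $b\in A(\operatorname{dom}f)$ is admissible. If $x\in BV\cap L^2$ has outer trace $\varphi$ on $\partial Q$, the points of $\Gamma(Ax)$ are obtained by minimizing
$$\mathcal E(w)=|Dw|(Q)+\int_{\partial Q}|w-\varphi|,\qquad w\in BV(Q).$$
Let $V$ and $H$ be the unions of the vertical and of the horizontal sides of $Q$. We claim that
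$$|Dw|(Q)\ge\int_Vw-\int_Hw,\tag{21}$$
with equality only for constants.

The diagonals divide $Q$ into four triangles. In coordinates $(s,t)$, put $\zeta=\operatorname{sgn}(s)e_1$ in the two lateral triangles and $\zeta=-\operatorname{sgn}(t)e_2$ in the other two. The outward normal component of $\zeta$ is $1$ on $V$ and $-1$ on $H$. Across the diagonals its normal component is continuous, of modulus $1/\sqrt2$. Integration by parts in the four triangles proves (21).

Equality requires that $w$ have no jump across the diagonals and that $Dw=\zeta|Dw|$ in each triangle. Then $w$ is a nondecreasing function of $|s|$ in each lateral triangle and a nonincreasing function of $|t|$ in each of the others. Since the traces agree on the diagonals, $w$ is constant. This proves the claim.

Choose segments $I_k$ of length $2^{-k}$, lying in $V$ for odd $k$ and in $H$ for even $k$. Put $\varphi_k=\mathbf 1_V+(-1)^k\mathbf 1_{I_k}$. For this trace, (21) gives
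$$\mathcal E(w)\ge\int_V\varphi_k-\int_H\varphi_k.$$
Equality holds exactly when $w$ is a constant with $w\le\varphi_k$ on $V$ and $w\ge\varphi_k$ on $H$. The unique minimizer is therefore $0$ for odd $k$ and $1$ for even $k$.

Let $\ell$ be the mean value over $Q$. Let $X_k$ consist of the functions with outer trace $\varphi_k$ and $f(x)+\|x\|<M_k$, where $M_1$ is large enough for $X_1\ne\emptyset$ and $M_{k+1}=M_k+2|I_k|+2|I_{k+1}|$.

Consider a rectangle of small width $r$, erected outside $Q$ on a segment $I$. Adding or subtracting its indicator changes the outer trace by $\pm\mathbf 1_I$. It changes $f$ by at most $2|I|+2r$, and it has $L^2$ norm $\sqrt{r|I|}$. Using two such rectangles and letting $r\to0$, we get $X_k\subset\overline{X_{k+1}}$. Lemma 7 completes the proof. ∎

Finally, let $\mathcal H_1$ be the space of real Hilbert–Schmidt matrices indexed by $\mathbb N\times\mathbb N$, and let $f=\|\cdot\|_*$ be the nuclear norm.

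**Theorem 13.** *Let $A$ be compact. Suppose that all matrices in $\ker A$ are supported in $I\times J$, where $I,J\subset\mathbb N$ have infinite complements. Then $(f,A)$ is regularizable if and only if $\Gamma(b)$ is a singleton for every admissible $b$.*

*Proof.* Sufficiency follows from Theorem 1.

For necessity, call an ordered pair $(y,y')$ a *tie* if $y$ and $y'$ are distinct points of some $\Gamma(b)$, both supported in a rectangle $I_0\times J_0\supset I\times J$ whose sides have infinite complements. If uniqueness fails, a tie exists. Indeed, relabel injectively the rows outside $I$ and the columns outside $J$, leaving infinitely many of each unused. This preserves the nuclear norm and fixes $\ker A$ pointwise.

Let $(y,y')$ be a tie and $0<\varepsilon<1$. Choose disjoint copies $I_1$ of $I_0$ and $J_1$ of $J_0$, again leaving infinitely many rows and columns unused. In the resulting block notation, define for $v\in\ker A$
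$$\hat y=\begin{pmatrix}y&\varepsilon y\\0&0\end{pmatrix},\qquad M(v)=\begin{pmatrix}y+v&\varepsilon y\\\varepsilon y&\varepsilon y\end{pmatrix}.$$

*The matrix $\hat y$ is the only point of $\Gamma(A\hat y)$.* For $v\in\ker A$ of finite nuclear norm,
$$(\hat y+v)(\hat y+v)^T=PP^T+ZZ^T,\qquad P=\frac{(1+\varepsilon^2)y+v}{\sqrt{1+\varepsilon^2}},\quad Z=\frac{\varepsilon v}{\sqrt{1+\varepsilon^2}}.$$
Monotonicity of eigenvalues and minimality of $y$ give
$$\|\hat y+v\|_*\ge\|P\|_*\ge\sqrt{1+\varepsilon^2}\,\|y\|_*=\|\hat y\|_*.$$
The first inequality is strict for $v\neq0$, because then $\operatorname{tr}ZZ^T>0$.

*With $v'=(1-\varepsilon)(y'-y)$, the pair $(M(v'),M(0))$ is again a tie.* The nuclear norm of a block matrix is at least the sum of those of its diagonal blocks. Hence, for every $v\in\ker A$,
$$\|M(v)\|_*\ge(1+\varepsilon)\|y\|_*.\tag{22}$$
On the other hand,
$$M(v)=\varepsilon\begin{pmatrix}y&y\\y&y\end{pmatrix}+\begin{pmatrix}(1-\varepsilon)y+v&0\\0&0\end{pmatrix},$$
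and the first term has nuclear norm $2\varepsilon\|y\|_*$. So equality holds in (22) for $v=0$ and for $v=v'$.

Now let $\mathcal T_1$ consist of one tie $(y_1,y_1')$. Apply these constructions with $\varepsilon=4^{-k}$ to the ties in $\mathcal T_k$, in all possible ways. Let $X_k$ be the set of resulting matrices $\hat y$, and let $\mathcal T_{k+1}$ be the set of resulting ties. We verify the three conditions of Lemma 7.

Condition (i) holds because $\prod(1+4^{-k})<\infty$ and the nuclear norm dominates the Hilbert–Schmidt norm. The latter fact also makes every $b\in A(\operatorname{dom}f)$ admissible.

For (ii), note that $\hat y\rightharpoonup y$ as $\min J_1\to\infty$. For fixed $J_1$, we also have $M(0)\rightharpoonup\hat y$ as $\min I_1\to\infty$. Since $A$ is compact, $A\hat y$ is a limit of vectors $AM(0)=AM(v')$, and each of these lies in $\overline{A(X_{k+1})}$.

For (iii), put
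$$\ell(x)=\frac{\langle x-y_1,\ y_1'-y_1\rangle}{\|y_1'-y_1\|^2}.$$
As $y_1'-y_1\in\ker A$, this functional depends only on the entries in $I\times J$. If a tie has values $(s,s')$ under $\ell$, then $\ell(\hat y)=s$, and the next tie has values $(s'-\varepsilon(s'-s),\,s)$. The initial values are $(0,1)$, and $\sum_{k\ge1}4^{-k}=1/3$. Thus $\ell\le1/3$ on $X_k$ for odd $k$, and $\ell\ge2/3$ on $X_k$ for even $k$. Since $\Gamma(A\hat y)=\{\hat y\}$, condition (iii) follows. ∎

**Remark 14.** Theorem 13 applies to matrix completion with two missing entries. Let $A$ record $2^{-i-j}x_{ij}$ for all $(i,j)$ except $(1,2)$ and $(2,1)$. The matrices $\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$, $|s|\le1$, extended by zero, are minimizers for the same data. This problem is therefore not regularizable.

**Remark 15.** By the second assertion of Lemma 7, the negative parts of Theorems 12 and 13 also concern exact data. Every iteration whose iterates depend continuously on $b$ fails to converge weakly to a solution for some admissible $b$. This includes (11) with any prescribed parameters, and the primal-dual iteration of [7] with exact proximal steps.

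**Remark 16.** A bound on $\|A\|$ would not rescue black-box methods. Evaluate $A$ along a dense sequence of unit vectors, and let $L_n$ be the least positive integer bounding the norms seen so far. Then $L_n$ is eventually constant and at least $\|A\|$. A method valid for all admissible problems with $\|A\|\le1$ could be restarted on $(A/L_n,b/L_n)$ whenever $L_n$ changes, contradicting Theorem 11.

**Remark 17.** Theorem 10 gives no rate of convergence, and using it requires a majorant of $\omega$ that tends to zero. Theorems 12 and 13 do not classify the operators outside their stated hypotheses.
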